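# A Sharp Duality Gap Law for Validation Overfitting in Bilevel Hyperparameter Optimization with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Duality-based algorithms for bilevel hyperparameter selection enforce lower-level optimality only up to a tolerance. The validation data can then act on the model directly, bypassing the hyperparameters. We determine how much overfitting this permits for linear predictors with arbitrary nonnegative convex regularizers that vanish at the origin.

Consider least squares with Gaussian data, unit-variance labels, $n$ training samples and $m$ validation samples. With high probability, the root-mean-square validation and test errors of every model with relative duality gap $\kappa\le1$ satisfy

$$|E_{\rm val}-E_{\rm te}|\le\sqrt{\tfrac nm\,\kappa(\kappa+2E_{\rm te})}+\widetilde O\Big((1+E_{\rm te})\sqrt{\tfrac{s+1}m}\Big),$$

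where $s$ counts the regularizers that do not vanish at the model. The bound is independent of the dimension and the covariance. It assumes a bounded numerical range, which enters through an iterated logarithm. A group lasso attains the first term, including its constant.

We also prove a fast-rate oracle inequality for Gaussian least squares. For nonsmooth training losses such as the hinge loss, we bound the overfitting of norm-bounded models when the features are conditionally Gaussian. At polynomially small gaps, sub-Gaussian features with a density of bounded variation suffice. None of the results needs strong convexity, unique lower-level solutions, or a modified training problem.

## 1 Introduction

A regularized learning method is usually tuned by fitting it on a training set and choosing the regularization weights that perform best on a validation set. This is the bilevel program (BLP)

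$$\min_{x\in\mathbb R^p,\ \lambda\in\mathbb R^\tau_+}L(x)\quad\text{s.t.}\quad x\in\arg\min_{x'}\ \Phi_\lambda(x'):=l(x')+\sum_{i=1}^\tau\lambda_iP_i(x'),\tag{1}$$

where $L$ is the validation loss, $l$ is the training loss, and the $P_i$ are regularizers. The elastic net, the sparse group lasso and the support vector machine (SVM) are examples. The lower-level (LL) problem is often nonsmooth and not strongly convex.

Chen, Xu, Jiang and So (2024) used Fenchel's duality to write the constraint of (1) as the vanishing of a duality gap. That constraint has no strictly feasible point, so their algorithm, LDMMA, allows a gap $\epsilon>0$. They analyzed its convergence to KKT points of the relaxed problem.

The purpose of solving (1) is a small *test* error, and here the relaxation carries a risk. The relaxed feasible set is typically full-dimensional, and the algorithm searches it using the validation labels. On the gisette data, with two hyperparameters, Chen et al. report validation error $0.00$ and test error $0.17$ for LDMMA. The figures for grid search are $0.22$ and $0.23$. We ask when the validation error of a relaxed solution can be trusted.

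### 1.1 Related Work

Relaxed LL constraints are common in value function methods (Gao et al., 2022; Ye et al., 2023). Recent work studies the consistency and limiting stationarity of relaxations (Zhu and Boedecker, 2026; Bai et al., 2026). These results concern optimization and do not bound the test error. Solving (1) exactly is NP-hard even for the lasso with one hyperparameter (Sharma, 2026).

Bengio (2000) asked how overfitting grows with the number of tuned hyperparameters. Building on Lecué and Mitchell (2012), Feng and Simon (2019) obtained a remainder of order $\tau/m$, up to logarithms, when the fitted model is Lipschitz in $\lambda$. For parametric penalized regression, they verify this condition using unique minimizers and a lower bound on a restricted Hessian. Shen et al. (2026) assume a strongly convex LL problem. Ndiaye et al. (2019) use strong convexity to convert duality gaps into bounds on the change in validation error.

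A second line of work tunes hyperparameters across independent tasks (Balcan et al., 2022; Le et al., 2026; Nguyen and Nguyen, 2026). Its pseudo-dimension bounds apply to exact minimizers of semi-algebraic problems and grow with the LL dimension. Sets of nearly optimal models are also studied as Rashomon sets (Semenova et al., 2022).

Our probabilistic tool comes from Ding, Eldan and Zhai (2015, Lemma 2.3). They used a rotation to show that an independent copy of a Gaussian field is small on the near-maximizers of that field. We combine their idea with the Maurey–Pisier interpolation (Pisier, 1986). We also use geometric grids, a standard device for approximate regularization paths (Mairal and Yu, 2012).

### 1.2 Our Motivations and Contributions

A stability argument would show that nearly optimal models are close to one another. This can fail without strong convexity, so we bound the Gaussian width of the relaxed feasible set instead. The main observation is that a small relative gap makes a model a near-maximizer of a Gaussian process. That process is already present in the data: it is the component of the design matrix along the label vector.

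Under Assumption 2.1 and the range convention of Definition 2.2, our contributions are as follows.

- For Gaussian least squares, we prove the bound in the abstract and show that its leading term is attained (Theorem 4.1, Proposition 5.1). Suppose that $m\asymp n$, the test error is bounded, and the remainder vanishes. Then fitting the validation set exactly requires
$$\kappa\ge\big(\sqrt{1+m/n}-1\big)E_{\rm te}-o(1),$$
and this threshold cannot be raised.
- In the same model with noise, we prove an oracle inequality for the exact and relaxed problems. At small gaps its remainder is of order $\tau/m$ times a logarithm, and the logarithm is necessary (Theorem 4.2, Proposition 5.2).
- For general convex training losses, Lipschitz validation losses and conditionally Gaussian features, we show that a relative gap $\kappa$ costs at most as much as $O(\kappa n)$ additional hyperparameters. This holds for bounded labels and models with bounded norm and mean margin. At polynomially small gaps, we extend the guarantee to sub-Gaussian features with a density of bounded variation (Theorem 4.3).

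## 2 Fenchel's Duality Based Description of the Feasible Set

Let $A\in\mathbb R^{n\times p}$ and $b\in\mathbb R^n$ be the training features and labels.

**Assumption 2.1.** We have $l(x)=\varphi(Ax)$, where $\varphi:\mathbb R^n\to[0,\infty)$ is convex, is determined by $b$, and satisfies $\varphi(b)=0$. Each $P_i:\mathbb R^p\to[0,\infty]$ is closed, convex and independent of the data, with $P_i(0)=0$.

This covers the squared, absolute, quantile, Huber and hinge losses. It covers all norms, seminorms and their squares, as well as fixed convex constraints containing the origin. Throughout, models lie in $\bigcap_i\operatorname{dom}P_i$, and $v(\lambda)=\inf\Phi_\lambda$.

**Definition 2.2.** Fix $H\ge2$. For $\kappa\in[0,1]$ and $s\in\{0,\dots,\tau\}$, let $\mathcal F(\kappa,s)$ consist of the $x$ such that at most $s$ of the values $P_i(x)$ are nonzero and, for some $\lambda\in(\{0\}\cup[1/H,H])^\tau$,

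$$\Phi_\lambda(x)\le(1+\kappa)\,v(\lambda),\qquad \Phi_\lambda(x)\in[1/H,H].$$

The choice $s=\tau$ imposes no sparsity, and $\kappa=0$ gives exact LL solutions. Our bounds depend on $H$ only through $\log\log H$, so $H$ can cover the whole floating-point range.

The relaxed constraints of Chen et al. (2024) are $\lambda\ge0$, $P_i(x)\le r_i$, and

$$\mathrm{Gap}:=l(x)+\sum_i\lambda_ir_i-\mathrm{Dual}\le\epsilon,\qquad \mathrm{Dual}:=-l^*\Big(-\sum_i\rho_i\Big)-\sum_i\lambda_iP_i^*\Big(\frac{\rho_i}{\lambda_i}\Big).\tag{2}$$

If $\lambda_i=0$, then $\rho_i=0$ and the corresponding conjugate term is zero.

**Proposition 2.3.** If $(x,\lambda,\rho,r)$ satisfies these constraints and $\mathrm{Dual}>0$, then $\Phi_\lambda(x)\le(1+\kappa)v(\lambda)$ with $\kappa=\mathrm{Gap}/\mathrm{Dual}$.

*Proof.* The Fenchel–Young inequality gives $\mathrm{Dual}\le v(\lambda)$. Also, $\Phi_\lambda(x)\le\mathrm{Dual}+\mathrm{Gap}$. ∎

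Thus $\kappa$ and $s$ can be read off an LDMMA iterate. The next lemma is the structural fact behind our results. If $b=0$, then $\mathcal F(\kappa,s)$ is empty, so we assume $b\neq0$ and put $e=b/\|b\|$.

**Lemma 2.4.** For every model $x$, every $\lambda\ge0$ and every $u\ge0$,

$$\varphi(Ax-ue)+\sum_i\lambda_iP_i(x)\ \ge\ \Big(1+\frac u{\|b\|}\Big)v(\lambda).$$

*Proof.* Let $\theta=\|b\|/(\|b\|+u)$. Then $A(\theta x)=\theta(Ax-ue)+(1-\theta)b$. By convexity, $l(\theta x)\le\theta\varphi(Ax-ue)$ and $P_i(\theta x)\le\theta P_i(x)$. The claim follows from $v(\lambda)\le\Phi_\lambda(\theta x)$. ∎

## 3 Gaussian Width of the Relaxed Feasible Set

For $\Gamma\succeq0$, write $\|x\|_\Gamma^2=x^T\Gamma x$. The Gaussian width of a set $\mathcal T$ is

$$w_\Gamma(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}g^Tx,\qquad g\sim N(0,\Gamma).$$

The expectation is over a fresh $g$, with $\mathcal T$ held fixed. We set $w=w_I$ and $w_\Gamma(\emptyset)=0$. For a resolution $h\in(0,1]$ and $\delta\in(0,1)$, define

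$$k(h)=\log\binom\tau s+(s+1)\log\frac{6\log_2H}{h}+\log\frac1\delta.\tag{3}$$

We first bound the width of the near-maximizers of a Gaussian process with an arbitrary mean.

**Lemma 3.1.** Let $\mathcal K$ be a fixed nonempty set of pairs $(d,t)\in\mathbb R^p\times\mathbb R$ with $\|d\|\le D$ and $\inf t>-\infty$. Let $W(g)=\sup_{\mathcal K}(g^Td-t)$. For $\eta>0$ and $T\ge0$, put

$$\mathcal N(g)=\big\{d:\ g^Td-t\ge W(g)-\eta+(g^Td-T)_+\text{ for some }t\text{ with }(d,t)\in\mathcal K\big\}.$$

If $g\sim N(0,I)$, then with probability at least $1-\delta$,

$$w(\mathcal N(g))\le\sqrt{\eta(\eta+2T)}+\frac\pi2D\sqrt{2\log(1/\delta)}.$$

Lemma 2.4 allows us to apply this to all hyperparameters at once.

**Theorem 3.2.** Let Assumption 2.1 hold. Suppose $A=\bar A+G$, where $\bar A$ and $b$ are fixed and the rows of $G$ are independent $N(0,\Gamma)$. Fix $x^\circ\in\mathbb R^p$, $D,T\ge0$ and $h\in(0,1]$. Put $c=G^Te$ and $\eta=(\kappa+6h)\|b\|$. Let $\mathcal T$ consist of the $x\in\mathcal F(\kappa,s)$ with $\|x-x^\circ\|_\Gamma\le D$ and

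$$\varphi\big(Ax-(c^T(x-x^\circ)-T)_+\,e\big)\le\varphi(Ax).\tag{4}$$

Then, with probability at least $1-\delta$,

$$w_\Gamma(\mathcal T)\le\sqrt{\eta(\eta+2T)}+4D\sqrt{k(h)}.$$

Condition (4) holds whenever $c^T(x-x^\circ)\le T$. Its more general form is needed for the sharp constant below. The proofs are in Appendix A.

## 4 Theoretical Investigations

From now on, the $n$ training samples and $m$ validation samples are independent copies of a feature–label pair $(a,y)$. Assumption 2.1 is in force, and $C$ denotes an absolute constant that may change between occurrences. The proofs are in Appendix B.

### 4.1 Least Squares

Let $(a,y)$ be centered and jointly Gaussian, with $\mathbb Ey^2=1$ and an arbitrary covariance $\Sigma=\mathbb E\,aa^T$. Let $l(x)=\frac12\|Ax-b\|^2$, and define

$$E_{\rm te}(x)^2=\mathbb E(a^Tx-y)^2,\qquad E_{\rm val}(x)^2=\frac1m\|A_{\rm val}x-b_{\rm val}\|^2.$$

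**Theorem 4.1.** Let $k=k(1/(n+m))$. With probability at least $1-\delta$, every $x\in\mathcal F(\kappa,s)$ with $E_{\rm te}(x)\le H$ satisfies

$$|E_{\rm val}(x)-E_{\rm te}(x)|\le\sqrt{\frac nm\,\kappa\big(\kappa+2E_{\rm te}(x)\big)}+C\big(1+E_{\rm te}(x)\big)\sqrt{\frac km}.\tag{5}$$

The bound is uniform over the feasible set, so it holds however an algorithm uses the validation data. It also identifies the scale on which to choose $\epsilon$. For bounded test error, the first term is small once $\epsilon$ is small compared with $m/n$ times the LL optimal value. Setting $E_{\rm val}=0$ in (5) and solving for $\kappa$ gives the threshold in Section 1.2.

For faster rates, write $y=a^Tx^*+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $a$. The excess risk is $\|x-x^*\|_\Sigma^2=E_{\rm te}(x)^2-\sigma^2$.

**Theorem 4.2.** Let $\beta\in(0,1)$, $0<h\le\sigma^2/(nm)$ and $k=k(h)$. Suppose $\log(1/\delta)\le n$ and $C(k+\kappa n)\le\beta^2m$. With probability at least $1-\delta$, all $\hat x,x\in\mathcal F(\kappa,s)$ with test errors at most $H$ and $E_{\rm val}(\hat x)\le E_{\rm val}(x)$ satisfy

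$$\|\hat x-x^*\|_\Sigma^2\le(1+\beta)\|x-x^*\|_\Sigma^2+\frac C\beta\cdot\frac{\sigma^2k+\kappa n}m+C\sigma\sqrt{\frac{\kappa n}m}.$$

For $\kappa\le\sigma^2/(nm)$, the remainder is $O(\sigma^2k/(\beta m))$. On Gaussian data, the near-parametric tuning cost of Feng and Simon (2019) therefore holds without a Lipschitz solution map. It holds even when ties among LL minimizers are broken using the validation set.

For fixed $\tau$, polynomially many convex programs suffice to obtain this guarantee. Cover $\Lambda=[\lambda_{\min},\lambda_{\max}]^\tau\subset[1/H,H]^\tau$ by a geometric grid of ratio $1+h$. At each grid point $\lambda'$, minimize $E_{\rm val}$ subject to $\Phi_{\lambda'}\le(1+h)v(\lambda')$, and let $\hat x$ be the best result. If $x$ minimizes $\Phi_\lambda$ and $\lambda'$ is the upward rounding of $\lambda$, then

$$\Phi_{\lambda'}(x)\le(1+h)v(\lambda)\le(1+h)v(\lambda').$$

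Hence $E_{\rm val}(\hat x)\le E_{\rm val}(x)$ for every exact solution over $\Lambda$. Subject to its range conditions, Theorem 4.2 applies with $\kappa=h$ and $s=\tau$.

### 4.2 General Convex Training Losses

Now let $\varphi$ be any loss allowed by Assumption 2.1, and suppose $|y|\le1$. Let $\ell(t,y)$ be a validation loss that is 1-Lipschitz in $t$, with $\ell(0,y)\in[0,1]$. Write $R(x)=\mathbb E\,\ell(a^Tx,y)$, and let $\widehat R(x)$ be its validation average. We denote the sub-Gaussian norm by $\|\cdot\|_{\psi_2}$.

**Theorem 4.3.** Let $B\ge1$.

(i) Suppose $a=U\zeta+g$, where $g\sim N(0,\Gamma)$ is independent of $(\zeta,y)$, and $\zeta\in\mathbb R^q$ satisfies $\|\zeta^Tz\|_{\psi_2}\le\|z\|$ for all $z$. Put $\Sigma=UU^T+\Gamma$, and assume $q+\log(1/\delta)\le n$. With probability at least $1-\delta$, every $x\in\mathcal F(\kappa,s)$ with $\|x\|_\Sigma\le B$ and $b^TAx\le Bn$ satisfies

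$$|\widehat R(x)-R(x)|\le C\sqrt{\frac{B\kappa n}m}+CB\sqrt{\frac{k(1/n)+q}m}.$$

(ii) Suppose $\|a^Tx\|_{\psi_2}\le\|x\|$ for all $x$. Suppose also that, for some $V\ge1$ and all $z$ in a subspace of codimension $q$,

$$d_{\rm TV}\big((a+z,y),(a,y)\big)\le V\|z\|.\tag{6}$$

Let $h=\delta/(Vpn^{3/2})$ and $\kappa\le h$. With probability at least $1-\delta$, every $x\in\mathcal F(\kappa,s)$ with $\|x\|\le B$ satisfies

$$|\widehat R(x)-R(x)|\le CB\sqrt{\frac{k(h)+q}m}.$$

Part (i) includes Gaussian mixtures with a common covariance. It also includes Gaussian features whose labels depend on $q$ linear projections and independent noise. For an SVM, $b^TAx/n$ is the mean training margin.

Part (ii) needs no Gaussian component. For example, (6) holds with $V=\max\{1,M\sqrt p\}$ if, given the label, the coordinates are independent and have unimodal densities bounded by $M$. Both $p$ and $V$ enter the bound only logarithmically. In either part, an intercept increases $q$ by one.

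**Remark 4.4.** With larger constants $C$, Theorems 4.1, 4.2 and 4.3(i) hold simultaneously for all admissible $\kappa$ and $s$. To see this, apply them at $\kappa=1$ and at all multiples of the resolution $h$ in $[0,1]$, with $\delta h2^{-s-3}$ in place of $\delta$. This changes $k$ by a constant factor, and rounding $\kappa$ upward is absorbed in the remainder. One may therefore use the values of $\kappa$ and $s$ observed at the output of an algorithm.

## 5 Lower Bounds

The leading term of (5) is attained over the whole range from no overfitting to an exact fit of the validation set.

**Proposition 5.1.** Let $n\to\infty$ with $m/n$ constant. Fix $E\in(0,1]$ and $\kappa<1$ with $0\le\kappa\le(\sqrt{1+m/n}-1)E$. There is a group lasso with two groups, in the setting of Section 4.1 with $H=n$, for which the following holds. With probability tending to one, some $x\in\mathcal F(\kappa+o(1),2)$ satisfies

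$$E_{\rm te}(x)=E+o(1),\qquad E_{\rm val}(x)=E-\sqrt{\frac nm\,\kappa(\kappa+2E)}+o(1).$$

For $E=1$, the labels can be taken independent of the features.

The logarithm in Theorem 4.2 is needed even for exact solutions.

**Proposition 5.2.** Let $m=n\to\infty$ and $1\le\tau\le n^{1/4}$. There are a Gaussian least-squares model with $\sigma^2=1/2$, a family of $\tau+1$ regularizers satisfying Assumption 2.1, and a set $\Lambda\subset\{0,1,\dots,n\}^{\tau+1}$ with the following properties. One $\lambda\in\Lambda$ has excess risk $O_P(1/n)$. With probability tending to one, every solution of (1) over $\Lambda$, with the squared validation loss, has excess risk at least $\tau\log n/(Cn)$.

Both proofs are in Appendix C. Finally, the dimension-free bounds cannot extend to all sub-Gaussian features.

**Example 5.3.** Let $y$ and the coordinates of $a$ be independent random signs, with $p\ge2^{n+m}\log(1/\delta)$. With probability at least $1-\delta$, some feature equals the label on all $n+m$ samples. Give that feature the coefficient $1-1/n$, and set all other coefficients to zero. The training residual is $b/n$, so this model satisfies the lasso optimality conditions at $\lambda=1$. Its validation hinge loss is $1/n$, whereas its test hinge loss is $1$.

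## 6 Conclusion

The duality gap in the reformulation of Chen et al. (2024) bounds how far the validation error can be from the test error. For Gaussian least squares, we found the exact worst-case leading term of this bound over all regularizers satisfying Assumption 2.1. The same argument gives a fast-rate oracle inequality and extends to nonsmooth training losses.

Our results do not assert that a KKT point has nearly minimal validation error. They also do not cover the logistic loss, tuned box constraints, refitting on the pooled sample, or discrete designs such as matrix completion. We leave open whether a bound logarithmic in $p$ holds for independent discrete features and arbitrary regularizers.

## Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. We take $\varphi$ to depend measurably on $b$, so the suprema below are universally measurable. Besides Gaussian concentration, we use the following standard facts.

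**(F1) Unions.** If $\mathcal T_1,\dots,\mathcal T_N$ lie in a common Euclidean ball of radius $D$, then $w(\bigcup_j\mathcal T_j)\le\max_jw(\mathcal T_j)+D\sqrt{2\log N}$. This follows from Gaussian concentration of each supremum.

**(F2) Gordon's inequality** (Gordon, 1988). Let $Z$ be a standard Gaussian matrix with $m$ rows, and let $\mathcal T$ lie on the sphere of radius $D$. With probability at least $1-2e^{-u}$,

$$\sup_{z\in\mathcal T}\big|\|Zz\|-D\sqrt m\big|\le w(\mathcal T)+D(1+\sqrt{2u}).$$

**(F3) Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). Suppose $\|Z_x-Z_{x'}\|_{\psi_2}\le C\|x-x'\|_\Sigma$, and $\|x\|_\Sigma\le D$ on $\mathcal T$. For $u\ge1$, with probability at least $1-2e^{-u}$,

$$\sup_{x\in\mathcal T}|Z_x-Z_0|\le C\big(w_\Sigma(\mathcal T)+D\sqrt u\big).$$

The process $Z_x=\|Mx\|-\sqrt m\|x\|_\Sigma$ has such increments when $M$ has $m$ independent $N(0,\Sigma)$ rows (Liaw et al., 2017).

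**(F4) Operator norms** (Vershynin, 2018, Chapter 4). An $n\times q$ matrix with independent rows of sub-Gaussian norm at most one has norm at most $C(\sqrt n+\sqrt q+\sqrt u)$, with probability at least $1-2e^{-u}$.

## A Proofs in Section 3

### A.1 Proof for Lemma 3.1

Let $g'$ be an independent copy of $g$, and put $g_\theta=g\cos\theta+g'\sin\theta$. Choose $\theta\in(0,\pi/2]$ with $\cos\theta=T/(T+\eta)$.

Take $d\in\mathcal N(g)$, a corresponding $t$, and $u=(g^Td-T)_+$. Then

$$\begin{aligned}W(g_\theta)&\ge(g^Td-t)-(1-\cos\theta)\,g^Td+\sin\theta\;g'^Td\\&\ge W(g)-\eta+u-(1-\cos\theta)(T+u)+\sin\theta\;g'^Td\\&\ge W(g)-\eta-(1-\cos\theta)T+\sin\theta\;g'^Td.\end{aligned}$$

Take the supremum over $d$ and then the expectation over $g'$. With $X(g)=\mathbb E_{g'}W(g_\theta)-W(g)$, we obtain for nonempty $\mathcal N(g)$

$$w(\mathcal N(g))\le\frac{\eta+(1-\cos\theta)T+X(g)}{\sin\theta}=\sqrt{\eta(\eta+2T)}+\frac{X(g)}{\sin\theta}.\tag{7}$$

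It remains to show that $X$ fluctuates on the scale $\theta D$. The function $W$ is $D$-Lipschitz. Suppose first that it is smooth. Then

$$W(g_\theta)-W(g)=\int_0^\theta\nabla W(g_\phi)^T\dot g_\phi\,d\phi,$$

where $g_\phi$ and $\dot g_\phi=-g\sin\phi+g'\cos\phi$ are independent standard Gaussian vectors. Two applications of Jensen's inequality give, for $\beta>0$,

$$\mathbb E\exp(\beta X)\le\frac1\theta\int_0^\theta\mathbb E\exp\big(\beta\theta\,\nabla W(g_\phi)^T\dot g_\phi\big)\,d\phi\le\exp(\beta^2\theta^2D^2/2).$$

Mollification approximates $W$ uniformly by smooth $D$-Lipschitz functions, so the final bound holds in general. Thus $X\le\theta D\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. Substitute this in (7) and use $\theta/\sin\theta\le\pi/2$. ∎

### A.2 Proof for Theorem 3.2

Put $A_0=\bar A+(I-ee^T)G$, so that $A=A_0+ec^T$. The vector $c\sim N(0,\Gamma)$ is independent of $A_0$. We condition on $A_0$ and write $c=\Gamma^{1/2}g$ with $g$ standard Gaussian.

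*Step 1: a finite family of sets independent of $c$.* Let

$$\mathcal G=\{0\}\cup\Big\{\frac{(1+h)^j}H:\ 0\le j\le\Big\lceil\frac{\log(2H^2)}{\log(1+h)}\Big\rceil\Big\}.$$

Since $\log_2(1+h)\ge h$, we have $|\mathcal G|\le6\log_2H/h$. Every number in $[1/H,2H]$ can be rounded up into $\mathcal G$ within a factor $1+h$.

Consider indices $\omega=(S,\lambda',J)$ with $S\subset[\tau]$, $|S|=s$, $\lambda'\in\mathcal G^S$ and $J\in\mathcal G$. Their number $N$ satisfies $\log(N/\delta)\le k(h)$. Let $K_\omega$ consist of the pairs $(x',t)$ such that

$$\|x'-x^\circ\|_\Gamma\le D,\qquad P_i(x')=0\ \ (i\notin S),\qquad\varphi(A_0x'+te)+\sum_{i\in S}\lambda_i'P_i(x')\le J.$$

Let $\mathcal K_\omega=\{(\Gamma^{1/2}(x'-x^\circ),t):(x',t)\in K_\omega\}$. These sets do not depend on $g$. Discard those that are empty or have $\inf t=-\infty$. For the others, define $W_\omega$ and $\mathcal N_\omega$ as in Lemma 3.1.

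*Step 2: every point of $\mathcal T$ is a near-maximizer.* Take $x\in\mathcal T$, with $\lambda$ as in Definition 2.2. Choose $S$ to contain every $i$ with $P_i(x)>0$. Round $\lambda_i$ up to $\lambda_i'\in\mathcal G$ for $i\in S$. Then round $l(x)+\sum_{i\in S}\lambda_i'P_i(x)$, which lies in $[1/H,2H]$, up to $J\in\mathcal G$. This gives

$$J\le(1+h)^2(1+\kappa)v(\lambda)\le(1+\kappa+6h)v(\lambda),\qquad v(\lambda)>0.$$

Suppose $(x',t)\in K_\omega$ and $u'=c^Tx'-t\ge0$. Then $A_0x'+te=Ax'-u'e$. Since $\lambda_i\le\lambda_i'$ on $S$ and $P_i(x')=0$ off $S$, Lemma 2.4 gives $(1+u'/\|b\|)v(\lambda)\le J$. Hence $u'\le\eta$, and therefore

$$W_\omega(g)\le\eta-c^Tx^\circ.$$

Now let $d=\Gamma^{1/2}(x-x^\circ)$, $u=(g^Td-T)_+$ and $t=c^Tx-u$. By (4), we have $(x,t)\in K_\omega$. In particular, $\omega$ was not discarded. Moreover,

$$g^Td-t=u-c^Tx^\circ\ge W_\omega(g)-\eta+u,$$

so $d\in\mathcal N_\omega(g)$.

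*Step 3: the union.* Apply Lemma 3.1 to each $\omega$ with failure probability $\delta/N$. By (F1) and translation invariance of the width,

$$w_\Gamma(\mathcal T)\le\sqrt{\eta(\eta+2T)}+\Big(\frac\pi2+1\Big)D\sqrt{2k(h)}.$$

The result follows because $(\pi/2+1)\sqrt2<4$. ∎

## B Proofs in Section 4

We intersect a bounded number of events, each of probability at least $1-C\delta$. Rescaling $\delta$ then changes only the constants $C$.

In the least-squares setting, put $\mu=\mathbb E[ya]$ and $\Gamma=\Sigma-\mu\mu^T$. Then $a-y\mu\sim N(0,\Gamma)$ is independent of $y$. Thus Theorem 3.2 applies conditionally on $b$, with $\bar A=b\mu^T$. Also,

$$E_{\rm te}(x)^2=(1-\mu^Tx)^2+\|x\|_\Gamma^2.\tag{8}$$

### B.1 Proof for Theorem 4.1

Let $h=1/(n+m)$ and $\bar\kappa=\kappa+6h$. Define levels $E_j^2=(1+h^2)^j-1$ for $j\ge0$, and slices

$$\mathcal T_j=\{x\in\mathcal F(\kappa,s):\ E_{j-1}\le E_{\rm te}(x)\le E_j\},\qquad j\ge1.$$

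At most $C\log H/h^2$ slices are needed to reach $H$. The logarithm of this number is at most $Ck$, so a union bound over the slices changes only $C$. For $x\in\mathcal T_j$, write $E=E_{\rm te}(x)$ and $\pi(x)=(E_j^2-E^2)^{1/2}$. Since $E_j^2-E_{j-1}^2=h^2(1+E_{j-1}^2)$,

$$E_j-E\le\pi(x)\le h(1+E).\tag{9}$$

Apply Theorem 3.2 with $x^\circ=0$, $D=E_j$ and $T=\|b\|E_j$. By (8), each $x\in\mathcal T_j$ has $\|x\|_\Gamma\le D$ and

$$e^T(Ax-b)=c^Tx-\|b\|(1-\mu^Tx)\ge c^Tx-T.$$

Subtracting $(c^Tx-T)_+e$ from $Ax-b$ therefore cannot increase its norm. This verifies (4), and we obtain

$$w_\Gamma(\mathcal T_j)\le\|b\|\sqrt{\bar\kappa(\bar\kappa+2E_j)}+CE_j\sqrt k.\tag{10}$$

Now condition on the training sample. By (8), the vectors

$$z(x)=\big(\Gamma^{1/2}x,\ \mu^Tx-1,\ \pi(x)\big),\qquad x\in\mathcal T_j,$$

lie on the sphere of radius $E_j$. Their width is at most $w_\Gamma(\mathcal T_j)+2E_j$.

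Write $A_{\rm val}=b_{\rm val}\mu^T+G'\Gamma^{1/2}$ with $G'$ standard Gaussian, and draw an independent $g'\sim N(0,I_m)$. The matrix $Z=[G',b_{\rm val},g']$ is standard Gaussian, and

$$Zz(x)=A_{\rm val}x-b_{\rm val}+\pi(x)g'.$$

Apply (F2), together with (9), (10) and the bound $\|g'\|\le\sqrt m+\sqrt{2k}$. This gives

$$\sqrt m\,|E_{\rm val}(x)-E|\le\|b\|\sqrt{\bar\kappa(\bar\kappa+2E_j)}+C(1+E)\sqrt k.$$

Finally, (9) implies $\bar\kappa(\bar\kappa+2E_j)\le\kappa(\kappa+2E)+Ch(1+E)$. We also have $nh\le1$, and $\|b\|\le\sqrt n+\sqrt{2k}$ with probability at least $1-\delta$. The first term on the right is therefore at most $\sqrt{n\kappa(\kappa+2E)}+C(1+E)\sqrt k$. ∎

### B.2 Proof for Theorem 4.2

Put

$$\bar\kappa=\kappa+6h,\qquad\varepsilon_0=\sqrt{\bar\kappa n/m},\qquad\alpha=\sqrt{(k+\bar\kappa n)/m}.$$

Let $\xi_{\rm tr}$ and $\xi_{\rm val}$ be the noise vectors. We work on the event where $\|b\|,\|\xi_{\rm tr}\|\le C\sqrt n$ and $\|\xi_{\rm val}\|\le C\sigma\sqrt m$.

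*Step 1: local width.* Let $\mathcal T_D=\{d=x-x^*:\ x\in\mathcal F(\kappa,s),\ \|d\|_\Sigma\le D\}$. For these $x$, we have $l(x)\le2v(\lambda)\le2l(0)$, so $\|Ax-b\|\le\sqrt2\|b\|$. Since $|\mu^Td|\le D$,

$$c^Td=e^TAd-\|b\|\mu^Td\le\sqrt2\|b\|+\|\xi_{\rm tr}\|+\|b\|D\le C\sqrt n(1+D).$$

Apply Theorem 3.2 with $x^\circ=x^*$ and $T=C\sqrt n(1+D)$. Because $\Sigma=\Gamma+\mu\mu^T$,

$$w_\Sigma(\mathcal T_D)\le w_\Gamma(\mathcal T_D)+D\le C\sqrt m\,(\varepsilon_0+\alpha D).$$

*Step 2: validation deviations.* Condition on the training sample. The vector $A_{\rm val}^T\xi_{\rm val}/\|\xi_{\rm val}\|$ has law $N(0,\Sigma)$. By (F3), every $d\in\mathcal T_D$ satisfies

$$\Big|\frac{\|A_{\rm val}d\|}{\sqrt m}-\|d\|_\Sigma\Big|+\frac{|\xi_{\rm val}^TA_{\rm val}d|}{\sigma m}\le C(\varepsilon_0+\alpha D).\tag{11}$$

Apply both steps at the radii $D=2^j\sqrt{\bar\kappa/k}$, $j\ge0$, up to the first one exceeding $H$. The logarithm of the number of radii is at most $Ck$. At the smallest radius, $\alpha D\le3\varepsilon_0$. Hence the right side of (11) can be replaced, simultaneously for all the models considered, by $\Delta=C(\varepsilon_0+\alpha\|d\|_\Sigma)$.

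*Step 3: comparison.* Expanding the squared loss gives

$$\big|E_{\rm val}(x)^2-E_{\rm val}(x^*)^2-\|d\|_\Sigma^2\big|\le\Delta\big(2\|d\|_\Sigma+\Delta+2\sigma\big).$$

The sample-size assumption makes $\alpha/\beta$ smaller than any prescribed absolute constant. By Young's inequality and $\sigma\le1$, the right side is at most

$$\frac\beta3\|d\|_\Sigma^2+\frac C\beta\Big(\frac{\sigma^2k}m+\varepsilon_0^2\Big)+C\sigma\varepsilon_0.$$

Use this bound at $\hat x$ and at $x$, and note that $(1+\beta/3)/(1-\beta/3)\le1+\beta$. The theorem follows because $\varepsilon_0^2\le\kappa n/m+6\sigma^2/m^2$. ∎

### B.3 Proof for Theorem 4.3

Let $\mathcal T$ be the set of models in the statement, and let $k$ be the corresponding value of (3). In part (ii), put $\Sigma=I$.

Because $\ell$ is Lipschitz and the validation samples are independent, the process $Z_x=\sqrt m(\widehat R(x)-R(x))$ satisfies

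$$\|Z_x-Z_{x'}\|_{\psi_2}\le C\|a^T(x-x')\|_{\psi_2}\le C\|x-x'\|_\Sigma.$$

Hoeffding's inequality gives $|Z_0|\le C\sqrt k$. The set $\mathcal T$ depends only on the training sample, so (F3) yields

$$\sup_{x\in\mathcal T}|\widehat R(x)-R(x)|\le\frac{C\big(w_\Sigma(\mathcal T)+B\sqrt k\big)}{\sqrt m}.\tag{12}$$

It remains to bound the width.

(i) Condition on the training labels and the latent vectors $\zeta_j$, and let $\bar A$ have rows $(U\zeta_j)^T$. By (F4), $\|\bar Ax\|\le C\sqrt n\,\|U^Tx\|\le CB\sqrt n$ on $\mathcal T$. Therefore

$$c^Tx=e^TAx-e^T\bar Ax\le\frac{Bn}{\|b\|}+CB\sqrt n=:T.$$

Apply Theorem 3.2 with $x^\circ=0$, $D=B$ and $h=1/n$. Since $\|b\|\le\sqrt n$, we have $\eta(\eta+2T)\le CB(\kappa n+1)$. Thus

$$w_\Sigma(\mathcal T)\le w_\Gamma(\mathcal T)+B\sqrt q\le C\sqrt{B\kappa n}+CB\sqrt{k+q}.$$

Together with (12), this proves (i).

(ii) We prove the width bound for a perturbed sample and then transfer it to the actual sample. Let $\Pi$ be the orthogonal projection onto the subspace in (6), and put $\nu=\delta/(8Vn\sqrt p)$. Draw an independent matrix $G$ with independent $N(0,\nu^2\Pi)$ rows. By (6) and subadditivity over the samples,

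$$d_{\rm TV}\big((A+G,b),(A,b)\big)\le nV\nu\sqrt p=\delta/8.\tag{13}$$

Let $\widetilde{\mathcal T}$ be the set $\mathcal T$ formed from $(A+G,b)$. Apply Theorem 3.2 conditionally on $(A,b)$, with

$$\bar A=A,\qquad\Gamma=\nu^2\Pi,\qquad x^\circ=0,\qquad D=\nu B,\qquad T=C\nu B(\sqrt p+\sqrt k).$$

Except with probability $\delta/8$, we have $B\|c\|\le T$, so (4) holds throughout $\widetilde{\mathcal T}$. Also, $\eta\le7h\sqrt n=56\nu/\sqrt p$. Hence, with probability at least $1-\delta/4$,

$$w(\widetilde{\mathcal T})\le\nu^{-1}w_\Gamma(\widetilde{\mathcal T})+B\sqrt q\le CB\sqrt{k+q}.$$

This event is determined by the pair $(A+G,b)$ alone. By (13), the same bound holds for $w(\mathcal T)$ with probability at least $1-\delta/2$. Now apply (12). ∎

## C Proofs in Section 5

All estimates in this appendix hold with probability tending to one, or in probability where marked $O_P$ or $o_P$.

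### C.1 Proof for Proposition 5.1

Let $y\sim N(0,1)$ and $a=(y,g)$, where $g\sim N(0,I_{n^2})$ is independent of $y$. Write $x=(x_0,z)$, $A=[b,G]$ and $A_{\rm val}=[b_{\rm val},G']$. Take

$$P_1(x)=|x_0|,\qquad P_2(x)=\|z\|,\qquad\lambda=(\sqrt n,\ n).$$

We have $\|b\|=(1+o(1))\sqrt n$ and $\|b_{\rm val}\|=(1+o(1))\sqrt m$. By (F2), all $n+m$ singular values of the matrix obtained by stacking $G$ and $G'$ are $(1+o(1))n$.

The penalty of any model is therefore at least $(1-o(1))\|Ax\|$. Consequently,

$$v(\lambda)\ge\min_{t\ge0}\Big\{\tfrac12(\|b\|-t)^2+(1-o(1))t\Big\}=(1-o(1))\sqrt n.$$

Let $\theta=\sqrt{(n/m)\kappa(\kappa+2E)}$. The assumption on $\kappa$ gives $\theta\le E$. Set $x_0=1-E$, and let $z$ be the minimum-norm solution of

$$Gz=Eb,\qquad G'z=\theta b_{\rm val}.$$

Then $Ax=b$, and

$$n\|z\|=(1+o(1))\sqrt{E^2n+\theta^2m}=(1+o(1))(E+\kappa)\sqrt n.$$

Thus $\Phi_\lambda(x)=(1+\kappa+o(1))\sqrt n$, and $x\in\mathcal F(\kappa+o(1),2)$.

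The test error satisfies $E_{\rm te}(x)^2=E^2+\|z\|^2=E^2+o(1)$. The validation residual is $-(E-\theta)b_{\rm val}$, so $E_{\rm val}(x)=E-\theta+o(1)$. If $E=1$, then $x_0=0$, and the first feature can be replaced by zero. ∎

### C.2 Proof for Proposition 5.2

*Construction.* Let $N=\lfloor n^{1/10}\rfloor$, $\alpha^2=(\log n)/(5n)$ and $\gamma=\log^2n$. The variables are $x_0$ and $z_{jt}$, for $j\in[\tau]$ and $0\le t\le N$. The features are independent, with

$$a_0\sim N(0,1),\qquad a_{j0}=0,\qquad a_{jt}\sim N(0,\alpha^2)\quad(t\ge1).$$

The label is $y=(a_0+\xi)/\sqrt2$, where $\xi$ is an independent standard Gaussian. On the cone $\{z\ge0:\ \sum_tz_{jt}=x_0\text{ for all }j\}$, define

$$P_0=\gamma\sum_{j,t}t^2z_{jt},\qquad P_j=2\gamma\sum_t(N-t)z_{jt}\quad(j\in[\tau]).$$

All regularizers equal $+\infty$ outside this cone. Let $\Lambda=\{1\}\times\{0,\dots,N\}^\tau$.

Denote the training columns by $A_0$ and $A_{jt}$, and the training noise vector by $\xi$. Primes denote their validation counterparts. Consider the columns $A_0$, $\xi$ and $A_{jt}/\alpha$ for $t\ge1$. Their Gram matrix, divided by $n$, is entrywise within $O(\sqrt{(\log n)/n})$ of the identity. The same holds for the validation columns. All estimates below are uniform in $\lambda\in\Lambda$.

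*The LL solutions.* Since $\alpha\tau=o(1)$, we have $\|Ax\|=(1+o(1))\sqrt n\,x_0$ on the cone. A minimizer therefore exists and has $x_0=O(1)$. At such a point, the Gram estimates give $\partial l/\partial z_{jt}=O(\log n)$.

The penalty coefficient of $z_{jt}$ is

$$\gamma\big((t-\lambda_j)^2+2\lambda_jN-\lambda_j^2\big).$$

Because $\gamma\gg\log n$, moving mass from any $t\ne\lambda_j$ to $t=\lambda_j$ is a strict descent direction. Hence $z_{jt}=x_0\mathbf 1\{t=\lambda_j\}$.

Put $Y=\sum_jA_{j\lambda_j}$. Each of $\|Y\|^2$, $A_0^TY$ and $b^TY$ is $O(\tau\log n)$. Minimizing over $x_0$ gives

$$x_0=\frac{(A_0+Y)^Tb-O(\gamma\tau N^2)}{\|A_0+Y\|^2}=\frac1{\sqrt2}+O_P(n^{-1/2}),$$

where we used $\tau N^2\le n^{0.45}$. With $S(\lambda)=\{j\in[\tau]:\lambda_j\ne0\}$, the excess risk is

$$\big(x_0-1/\sqrt2\big)^2+x_0^2\alpha^2|S(\lambda)|.\tag{14}$$

This is $O_P(1/n)$ when $S(\lambda)$ is empty.

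*The selected hyperparameters.* Expanding the validation residual and using the Gram estimates yields

$$\|A_{\rm val}x-b_{\rm val}\|^2=\frac{\|\xi'\|^2}2+\sum_{j\in S(\lambda)}\Big(\frac{\log n}{10}-\xi'^TA'_{j\lambda_j}\Big)+o_P(\tau\log n).$$

Given $\xi'$, the variables $\xi'^TA'_{jt}$ with $t\ge1$ are independent centered Gaussians of variance $(1+o(1))(\log n)/5$. Each exceeds $0.15\log n$ with probability $N^{-9/16+o(1)}$. The probability that some block $j$ contains no such variable is therefore at most $\tau\exp(-N^{7/16-o(1)})$, which tends to zero.

It follows that the sum is at most $-(0.05-o(1))\tau\log n$ at every validation minimizer. Each summand is at least $-C\log n$, so $|S(\lambda)|\ge\tau/C$. By (14), the excess risk is at least $\tau\log n/(Cn)$. ∎
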